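# Sums and Records: A Finite-Sample Pitman–Koopman–Darmois Theorem for Likelihood-Preserving Embeddings

Claude

*Autonomous unpublished manuscript*

> *"So we now use the country itself, as its own map, and I assure you it does nearly as well."*
> — Lewis Carroll, *Sylvie and Bruno Concluded*

**Abstract.** How accurately can a short summary of $n$ independent observations reproduce their likelihood function? We prove a structure theorem for arbitrary encoders and decoders. Suppose $b$ bits determine all log-likelihood ratios to within $\Delta$ with probability one half. Then, outside a set of probability $O(b/n)$, the model is an exponential family of dimension $O(b)$, up to a log-density error that is $O(\Delta)$ uniformly and $O(\Delta/\sqrt n)$ in root mean square. The constants are universal. Every summary can therefore be imitated by sums of features together with a list of the few exceptional records.

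This identifies the optimal distortion of Lipschitz parametric models, up to logarithmic factors, as a trimmed Kolmogorov width. It also shows that mean pooling matches every other architecture, up to logarithmic factors, when likelihood ratios are bounded. For logistic regression with $d$ Gaussian covariates we find a sharp threshold at $d=2\log n/\log\log n$. Below it, the likelihood can be compressed by a power of $n$. Above it, even distortion $n^{1/2-\epsilon}$ requires linearly many bits and permits membership inference for almost every record.

## 1 Introduction

The Pitman–Koopman–Darmois theorem says that, under regularity conditions, only exponential families have sufficient statistics of fixed dimension. It concerns exact sufficiency and smooth statistics. A learned summary is approximate, may fail on some datasets, and may be an arbitrary function of the whole sample. The classical theorem does not constrain such a summary.

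### 1.1 The Core Problem

Akdemir (2025) proposed judging an embedding by its *likelihood-ratio distortion* $\Delta_n$, the largest error it makes in a log-likelihood ratio. His Hinge Theorem shows that $\Delta_n=o_p(1)$ preserves tests and maximum likelihood estimates. The first open problem in that paper asks for the best possible decay of $\Delta_n$ with the size of the embedding, outside exponential families.

Upper bounds come from expanding the log-likelihood in a basis and averaging the basis functions. The difficulty is to show that nothing else does much better. An encoder may sort the data, apply attention, or choose its features after seeing the sample. It also needs to succeed only on typical samples, so a hard worst-case dataset proves nothing.

### 1.2 Our Contribution

1. **The Sums-and-Records Theorem.** Any short, accurate summary forces an approximate exponential-family representation outside one rare set (Theorem 3.1, Part 1). This holds at every sample size, with no condition on the encoder and no differentiability or moment assumptions.
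2. **Optimal rates.** A matching construction determines the optimal distortion up to logarithmic factors (Part 2).
3. **Universality of mean pooling.** With bounded likelihood ratios, a summary that works at one parameter value can be replaced by a mean-pooled embedding that works at all of them (Part 3).
4. **Sharp examples.** The Cauchy family needs dimension of exact order $\log n$ (Proposition 6.2). For logistic regression we obtain the exact compression exponent and the threshold beyond which records are exposed (Theorem 6.3).

### 1.3 Paper Organization

Section 2 gives the definitions. Section 3 states the main theorem and proves the lower bound. Section 4 constructs the matching embeddings. Section 5 discusses earlier work, Section 6 treats the examples, and Section 7 lists limitations.

## 2 Problem Setup and Definitions

### 2.1 Statistical Model

Let $\Theta$ be a compact metric space. Let $p_\theta(x)>0$ be densities on a measurable space $\mathcal X$, continuous in $\theta$. Fix any $\theta_*\in\Theta$ and put

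$$f_\theta=\log(p_\theta/p_{\theta_*}),\qquad L_n(\theta)=\sum_{i=1}^n f_\theta(X_i).$$

The observations are i.i.d. from a law $P$, which need not belong to the model. All of these objects may depend on $n$.

We write $Pg=\int g\,dP$, $|\cdot|$ for the Euclidean norm, and $\operatorname{osc}$ for supremum minus infimum. The constants $c,C>0$ may change from line to line. They are universal unless a subscript shows otherwise.

### 2.2 Summaries and Distortion

**Definition 2.1 (Summary).** A *summary* is a possibly randomized function $S$ of $X_{1:n}$, together with a decoder that produces a surrogate $\tilde L_n(\theta)=\tilde L_n(\theta;S)$. Its *distortion* is

$$\Delta_n=\operatorname{osc}_{\theta\in\Theta}\big(L_n(\theta)-\tilde L_n(\theta)\big),$$

which we assume to be jointly measurable in the sample and the summary. The summary is *mean-pooled of dimension $m$* if $S=n^{-1}\sum_iT(X_i)$ for some $T:\mathcal X\to\mathbb R^m$.

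Our lower bounds assume only that the mutual information satisfies $I(X_{1:n};S)\le b$. This covers every $b$-bit summary, and hence every embedding stored in floating point.

**Remark 2.2 (Real-valued embeddings).** A single real number can hold a whole dataset, so dimension measures size only when precision is limited. Call an embedding *$\gamma$-stable* if $S\in[-n^\gamma,n^\gamma]^m$ and the decoder is $n^\gamma$-Lipschitz in $S$ for the supremum norms. Rounding $S$ to a grid of spacing $n^{-\gamma}$ gives a summary of $O(\gamma m\log n)$ bits and adds at most $2$ to $\Delta_n$.

### 2.3 The Trimmed Width

For a measurable set $A\subset\mathcal X$, define

$$\|r\|_{n,A}=\max\Big\{\sup_{x\notin A}|r(x)|,\ \Big(n\int_{A^c}r^2\,dP\Big)^{1/2}\Big\}.$$

**Definition 2.3 (Trimmed width).** Set

$$W_n(k,s;P)=\inf_{nP(A)\le s}\ \inf_{\dim V\le k}\ \sup_{\theta\in\Theta}\ \inf_{c\in\mathbb R,\,v\in V}\|f_\theta-c-v\|_{n,A},$$

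where $V$ ranges over linear spaces of measurable functions.

Thus $W_n(k,s;P)<\delta$ gives a representation

$$p_\theta(x)=p_{\theta_*}(x)\exp\{\eta(\theta)^\top T(x)+c(\theta)+r_\theta(x)\},\qquad x\notin A,$$

with $T$ of dimension at most $k$ and $\|r_\theta\|_{n,A}<\delta$. On average, at most $s$ observations fall in $A$. Neither $A$ nor $T$ depends on $\theta$ or on the sample.

### 2.4 Regularity Conditions

Let $\mathcal P$ be the class of possible laws of the data. The following condition is used only for upper bounds.

**Assumption 2.4 (Resolution $\Lambda$).** We have $n\ge8$ and $\Lambda\ge\log n$, and the following hold.

1. There is a set $\mathcal X_0$ with $P(\mathcal X_0^c)\le n^{-2}$ for all $P\in\mathcal P$, and $|f|\le e^\Lambda$ on $\Theta\times\mathcal X_0$.
2. Each of $\Theta$ and $\mathcal X_0$ has a measurable partition into at most $e^\Lambda$ cells, such that $f$ oscillates by at most $n^{-2}$ on each product of two cells.
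3. The class $\mathcal P$ contains an $n^{-2}$-net in total variation with at most $e^\Lambda$ members.

For example, let $\Theta\subset\mathbb R^p$, $\mathcal X\subset\mathbb R^d$ and $\mathcal P=\{P_\theta\}$. Suppose the diameters of $\Theta$ and $\mathcal X_0$, and the Lipschitz constants of $f$ and of $\theta\mapsto P_\theta$, are polynomial in $n$. Then one can take $\Lambda=O((p+d)\log n)$.

## 3 Main Theoretical Results

### 3.1 The Sums-and-Records Theorem

Let $\Delta_n^*(b)$ be the infimum of those $\Delta$ for which one $b$-bit summary satisfies $\Pr_P(\Delta_n\le\Delta)\ge1/2$ for all $P\in\mathcal P$. Put $W_n(k)=\sup_{P\in\mathcal P}W_n(k,k;P)$.

**Theorem 3.1 (Sums and Records).**

**Part 1 (Structure).** *Let $b\ge1$. Suppose that under $P$ some summary satisfies $I(X_{1:n};S)\le b$ and $\Pr(\Delta_n\le\Delta)\ge1/2$. Then for every $K\ge2$,*

$$W_n\Big(\frac{Cb}{\log K},\ CK^2b;\ P\Big)\le CK\Delta. \tag{1}$$

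*In particular, $W_n(Cb,Cb;P)\le C\Delta$.*

**Part 2 (Optimal rate).** *Under Assumption 2.4, for every $b\ge\log n$,*

$$\Delta_n^*(b)\ge c\,W_n(Cb),\qquad \Delta_n^*(C\Lambda b)\le C\Lambda\,W_n(b)+C/n .$$

*The upper bound is attained with probability at least $1-4/n$.*

**Part 3 (Mean pooling).** *Let Assumption 2.4 hold with $\mathcal P=\{P_\theta\}$ and $\mathcal X_0=\mathcal X$, and let $p_\theta/p_{\theta'}\le\kappa$ for all $\theta,\theta'$. Suppose the hypothesis of Part 1 holds under $P_{\theta_*}$, with $b\ge\log n$ and $\Delta\le1$. Then there is a mean-pooled embedding of dimension at most $C_\kappa b$, with $O(\Lambda)$ bits per coordinate, such that*

$$\Pr\nolimits_{\theta_0}\big(\Delta_n\le C_\kappa(\Lambda\Delta+1/n)\big)\ge1-4/n\qquad\text{for every }\theta_0\in\Theta .$$

Part 1 is proved in Sections 3.2–3.4, and Parts 2 and 3 in Section 4. We first note that Part 1 gives the classical conclusion from a very weak form of sufficiency.

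**Corollary 3.2.** *Fix a model, $P=P_{\theta_*}$, $\beta>0$ and $\epsilon\in(0,1/2]$. Suppose that for infinitely many $n$, some summary of $\beta\log n$ bits has $\Pr(\Delta_n\le n^{1/2-\epsilon})\ge1/2$. Then the model is contained in an exponential family of dimension at most $C\beta/\epsilon+1$.*

*Proof.* Apply (1) with $K=n^{\epsilon/2}$. The dimension is at most $k=\lfloor C\beta/\epsilon\rfloor$, while $P(A)\to0$ and the residuals tend to zero in probability.

Fix any $k+2$ parameter values. Their approximants lie in a space of dimension at most $k+1$, so some unit vector of coefficients annihilates them. A limit point of these unit vectors gives an almost sure linear relation among the corresponding $f_\theta$. Hence the $f_\theta$ span a space of dimension at most $k+1$. ∎

**Remark 3.3 (The exceptional set is needed).** Let $P$ put mass $1-1/n$ at $0$ and spread the rest uniformly on $\{1,\dots,N\}$. Take the model consisting of $P$ and the laws $p_\theta(x)\propto 2^{1\{x=\theta\}}P(x)$, $1\le\theta\le N$. Listing up to two nonzero observations costs $O(\log N)$ bits and gives $\Delta_n=0$ with probability at least $2/3$. Yet $W_n(k,0;P)>0$ for every $k<N$.

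### 3.2 Dense Subsets of the Cube

For a law $\nu$ on a cube $\{\pm1\}^J$, let $D(\nu)$ be its relative entropy from the uniform law. For a subspace $H\subset\mathbb R^J$ with orthogonal projector $\Pi$, put $v_\nu(H)=\operatorname{tr}(\Pi\operatorname{Cov}_\nu)$.

**Lemma 3.4.** *Let $k=\dim H$. There is a universal $c_0>0$ such that:*

*(a) $D(\nu)\ge c_0k-\frac12v_\nu(H)$.*

*(b) If $\max_i\Pi_{ii}\le1/K$, then $D(\nu)\ge k\log(\sqrt K/2)-\frac K2v_\nu(H)$.*

*(c) $v_\nu(H)\le4D(\nu)+2k$.*

*Proof.* We use the variational inequality $D(\nu)\ge\mathbb E_\nu h-\log\mathbb Ee^{h(\varepsilon)}$, where $\varepsilon$ is uniform on the cube.

We also use the geometric Brascamp–Lieb inequality (Ball, 1989) in its Gaussian form. Let $g$ be standard Gaussian in $H$, and let unit vectors $u_i$ and weights $\tau_i>0$ satisfy $\sum_i\tau_iu_iu_i^\top=\mathrm{Id}_H$. Then for nonnegative $h_i$ and $\zeta\sim N(0,1)$,

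$$\mathbb E\prod_i h_i(\langle g,u_i\rangle)^{\tau_i}\le\prod_i\big(\mathbb Eh_i(\zeta)\big)^{\tau_i}.$$

Take $\tau_i=\Pi_{ii}$ and $u_i=\Pi e_i/\sqrt{\tau_i}$, omitting indices with $\tau_i=0$. Note that $\sum\tau_i=k$. For any vector $z$ and any $t>0$, the Gaussian Fourier transform gives

$$\mathbb Ee^{-t|\Pi(\varepsilon-z)|^2/2}\le\mathbb E\prod_i|\cos(\sqrt t\,g_i)|\le\prod_i\varphi(t,\tau_i)^{\tau_i},\qquad \varphi(t,\tau)=\mathbb E|\cos(\sqrt{t\tau}\,\zeta)|^{1/\tau}.$$

With $z=\mathbb E_\nu\varepsilon$, it follows that

$$D(\nu)\ge-\sum_i\tau_i\log\varphi(t,\tau_i)-\tfrac t2v_\nu(H).$$

The function $\varphi(1,\cdot)$ is continuous and less than $1$ on $(0,1]$, and it tends to $2^{-1/2}$ at $0$. This proves (a).

For (b), the integral of $|\cos y|^{1/\tau}$ over a period is at most $\sqrt{2\pi\tau}$. The density of $N(0,K\tau)$ reduced modulo $\pi$ is at most $1/\pi+(2\pi K\tau)^{-1/2}$. Hence for $\tau\le1/K$,

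$$\varphi(K,\tau)\le\sqrt{2\tau/\pi}+K^{-1/2}\le2K^{-1/2}.$$

For (c), apply the variational inequality together with

$$\mathbb Ee^{|\Pi\varepsilon|^2/4}=\mathbb E\prod_i\cosh(g_i/\sqrt2)\le\mathbb Ee^{|g|^2/4}=2^{k/2}.\qquad∎$$

The next lemma describes all linear forms that are nearly constant on a dense subset of the cube.

**Lemma 3.5.** *Let $E\subset\{\pm1\}^n$ have density at least $e^{-b}$, and let $K\ge K_0$, where $K_0$ is a universal constant. There are a set $F\subset[n]$ and a subspace $U\subset\mathbb R^{F^c}$ with $|F|\le CK^2b$ and $\dim U\le Cb/\log K$, such that*

$$\operatorname{dist}(a_{F^c},U)\le K\operatorname{osc}_{\varepsilon\in E}\langle a,\varepsilon\rangle\qquad\text{for every }a\in\mathbb R^n .$$

*Proof.* **Step 1: Freeze coordinates.** Let $\lambda=c_0/(8K^2)$. For $F\subset[n]$ and $y\in\{\pm1\}^F$, let $E_{F,y}\subset\{\pm1\}^{F^c}$ be the slice of $E$ with $\varepsilon_F=y$. Choose $(F,y)$ to maximize

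$$\log\operatorname{density}(E_{F,y})-\lambda|F|,$$

and let $\nu$ be uniform on this slice. Comparison with $F=\emptyset$ gives $|F|\le b/\lambda$ and $D(\nu)\le b$.

For $J\subset F^c$, comparison with $F\cup J$ shows that each atom of the marginal $\nu_J$ has mass at most $2^{-|J|}e^{\lambda|J|}$. Therefore

$$D(\nu_J)\le\lambda|J|. \tag{2}$$

**Step 2: Define the subspace.** Let $U$ be spanned by the eigenvectors of $\operatorname{Cov}_\nu$ with eigenvalue at most $K^{-2}$. Then

$$\operatorname{dist}(a_{F^c},U)^2\le K^2\operatorname{Var}_\nu\langle a_{F^c},\varepsilon\rangle,$$

which gives the required distance bound. It remains to bound $k=\dim U$.

Let $J=\{i\in F^c:(\Pi_U)_{ii}>K^{-2}\}$ and $J'=F^c\setminus J$. Then $|J|\le K^2k$. Diagonalize the form $|u_{J'}|^2$ on $U$. This gives an orthonormal basis $u^1,\dots,u^k$ whose restrictions to $J'$ are mutually orthogonal, as are its restrictions to $J$. Put $\mu_j=|u^j_{J'}|^2$.

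**Step 3: Suppose $k'\ge k/2$ of the $\mu_j$ are at least $1/K$.** Let $H\subset\mathbb R^{J'}$ have the corresponding vectors $u^j_{J'}/\sqrt{\mu_j}$ as an orthonormal basis. The diagonal entries of its projector are at most $K\cdot K^{-2}=1/K$.

Condition $\nu$ on $\varepsilon_J$. The average conditional variance along each basis vector is at most $K^{-2}/\mu_j\le1/K$. By the chain rule, the average conditional relative entropy is at most $b$. Averaging Lemma 3.4(b) yields

$$b\ge k'\big(\log(\sqrt K/2)-\tfrac12\big),$$

so $k\le Cb/\log K$.

**Step 4: Otherwise, $k'\ge k/2$ of the $\mu_j$ are below $1/K$.** Let $H\subset\mathbb R^J$ have the corresponding vectors $u^j_J/\sqrt{1-\mu_j}$ as an orthonormal basis. Write $u^j_J=u^j-u^j_{J'}$, and apply Lemma 3.4(c) to the span of these $u^j_{J'}$. We get

$$v_{\nu_J}(H)\le4\Big(\frac{k'}{K^2}+\frac{4b+2k'}K\Big).$$

By (2) and Lemma 3.4(a), for $K_0$ large,

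$$\frac{c_0k}8\ge\lambda|J|\ge c_0k'-\frac{8b+6k'}K\ge\frac{c_0k}4-\frac{8b}K .$$

Hence $k\le Cb/K\le Cb/\log K$. ∎

### 3.3 From Samples to the Population

Lemma 3.5 will produce a subspace and an exceptional set that depend on the sample in an uncontrolled way. The next lemma removes that dependence. It loses only constant factors, however large the class of functions is. For $z\in\mathcal Z^n$, write $g(z)=(g(z_i))_{i\le n}$.

**Lemma 3.6.** *Let $\mathcal Z$ be finite, let $\mu$ be a law with full support, and let $Z\sim\mu^n$. Let $\{a_\theta\}$ be a uniformly bounded family of functions on $\mathcal Z$, and let $\delta>0$. Suppose each $z\in\mathcal Z^n$ is assigned a set $F(z)\subset[n]$ and a subspace $U(z)\subset\mathbb R^{F(z)^c}$ such that*

$$\mathbb E|F(Z)|\le s,\qquad\dim U(z)\le k,\qquad\sup_\theta\operatorname{dist}\big(a_\theta(z)_{F(z)^c},U(z)\big)\le\delta .$$

*Then there are a set $B\subset\mathcal Z$ with $n\mu(B)\le4(s+k)$ and a space $V$ with $\dim V\le16k$ such that, with norms taken under $\mu$,*

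$$\sup_\theta\inf_{v\in V}\|a_\theta-v\|_{n,B}\le12\delta .$$

*Proof.* For functions on $\mathcal Z$, use the inner product $\langle g,h\rangle=n\,\mu(gh)$ and its norm $\|\cdot\|$. For a random vector $w=w(Z)\in\mathbb R^n$, define

$$\overline w(x)=\frac1n\sum_i\mathbb E[w_i\mid Z_i=x].$$

Then $\langle g,\overline w\rangle=\mathbb E\sum_ig(Z_i)w_i$. In particular, the set $B_0=\{\overline{1_F}>1/4\}$ satisfies $n\mu(B_0)\le4s$.

**Step 1: Reweight to cap the leverage.** Fix $\eta\in(0,1)$ with $\eta\sqrt n\sup_{\theta,x}|a_\theta(x)|\le\delta$. Consider weights $\omega$ that vanish on $B_0$ and lie in $[\eta,1]$ elsewhere.

Let $\Pi=\Pi(z)$ be the orthogonal projector of $\mathbb R^n$ onto $\operatorname{diag}(\omega(z))U(z)$, and put $\tau=\overline{(\Pi_{ii})_i}$. Then $\langle1,\tau\rangle\le k$.

We claim that $\omega$ can be chosen so that, off $B_0$,

$$\omega(x)<1\ \Rightarrow\ \tau(x)\ge\tfrac14,\qquad\qquad\omega(x)>\eta\ \Rightarrow\ \tau(x)\le\tfrac14. \tag{3}$$

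Let the columns of $M(z)$ be a basis of $\operatorname{diag}(1_{B_0^c}(z))U(z)$. Write $\omega^2=e^t$ off $B_0$. Over the box $t\in[2\log\eta,0]^{B_0^c}$, maximize the smooth function

$$\frac n4\sum_{x\notin B_0}\mu(x)t(x)-\mathbb E\log\det\big(M(Z)^\top\operatorname{diag}(\omega(Z))^2M(Z)\big).$$

An empty determinant equals $1$. The derivative of the log-determinant in $t(x)$ is $\sum_{i:Z_i=x}\Pi_{ii}$. So the derivative of the objective is $n\mu(x)(1/4-\tau(x))$, and (3) is the first-order condition at a maximizer.

Put $B=\{\omega<1\}$ and $Y=\{\omega>\eta\}$. Then $B^c\subset Y$, and (3) gives $n\mu(B)\le4s+4k$.

**Step 2: Average the residual projector.** Let $\Pi_0(z)$ be the coordinate projector onto $\mathbb R^{F(z)^c}$. Then $\Pi_0-\Pi$ is an orthogonal projector. Let $g_\theta=\omega a_\theta1_Y$, which equals $a_\theta$ on $B^c$. Multiplication by $\omega$ is a contraction, so the hypothesis and the choice of $\eta$ give

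$$|(\Pi_0-\Pi)g_\theta(z)|\le2\delta\qquad\text{for all }z,\theta .$$

For functions $g$ supported on $Y$, define

$$Rg=1_Y\cdot\overline{(\Pi_0-\Pi)g(Z)}.$$

Since $\langle h,Rg\rangle=\mathbb E\,h(Z)^\top(\Pi_0-\Pi)g(Z)$, the operator $R$ is symmetric and $0\preceq R\preceq\mathrm{Id}$. Moreover,

$$\langle g_\theta,Rg_\theta\rangle\le4\delta^2,\qquad\|Rg_\theta\|\le2\delta,\qquad\|Rg_\theta\|_\infty\le2\delta. \tag{4}$$

**Step 3: Separate the diagonal.** We have $R=\rho-\Omega$. Here $\rho$ is multiplication by $1-\overline{1_F}-\tau$, which lies in $[1/2,1]$ on $Y$. The second operator is

$$(\Omega g)(x)=\langle q(x,\cdot),g\rangle,\qquad q(x,y)=\frac1{n^2}\sum_{i\ne j}\mathbb E[\Pi_{ij}\mid Z_i=x,\ Z_j=y].$$

Jensen's inequality and $\sum_j\Pi_{ij}^2=\Pi_{ii}$ give

$$\|q(x,\cdot)\|^2\le\frac1n\sum_i\mathbb E\Big[\sum_{j\ne i}\Pi_{ij}^2\,\Big|\,Z_i=x\Big]\le\tau(x).$$

Consequently, on functions supported on $Y$,

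$$\|\Omega\|_{\mathrm{HS}}^2\le\langle1,\tau\rangle\le k,\qquad\|\Omega g\|_\infty\le\tfrac12\|g\|,\qquad\|\Omega g\|\le\|g\|. \tag{5}$$

The last bound holds because both $\rho$ and $R$ lie between $0$ and $\mathrm{Id}$.

**Step 4: Extract the subspace.** Let $V_0$ be spanned by the eigenvectors of $R$ with eigenvalue below $1/4$. Each unit vector $e\in V_0$ has $\langle e,\Omega e\rangle\ge1/4$. By (5), $\dim V_0\le16k$.

Write $g_\theta=g'+g''$ with $g'\in V_0$ and $g''\perp V_0$. By (4), $\|g''\|\le4\delta$. Now

$$g_\theta-\rho^{-1}\Omega g'=\rho^{-1}(Rg_\theta+\Omega g'').$$

By (4) and (5), the right side has supremum at most $8\delta$ and norm at most $12\delta$. Take $V=\rho^{-1}\Omega V_0$. ∎

### 3.4 Proof of Part 1

We may assume $\Delta>0$. After adjusting $C$, we may also assume $K\ge K_0$.

**Step 1: Find one likely likelihood function.** The event $\{\Delta_n\le\Delta\}$ has probability at least $1/2$. Let $q$ be its probability when $S$ is replaced by an independent copy. Data processing for relative entropy gives $b\ge\frac12\log(1/q)-\log2$, so $q\ge e^{-2b}/4$.

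Fix a suitable value of the independent copy and put $\ell=\tilde L_n-\tilde L_n(\theta_*)$. This is a deterministic function with

$$\Pr\big(\sup\nolimits_\theta|L_n(\theta)-\ell(\theta)|\le\Delta\big)\ge e^{-2b}/4 .$$

**Step 2: Reduce to a finite sample space.** The map $x\mapsto f_\cdot(x)$ is measurable into the separable Banach space $C(\Theta)$. So there is a finitely valued measurable map $f'$ within $\Delta/n$ of it, outside a set of probability at most $e^{-2b}/(8n)$.

It suffices to prove (1) for $f'$. Indeed, we can add that set to $A$, after which $f-f'$ contributes at most $\Delta$ to $\|\cdot\|_{n,A}$. Null atoms can also be added to $A$. We may therefore assume that $\mathcal X$ is finite, that $P$ has full support, and that

$$\Pr\Big(\sup_\theta\Big|\sum_if_\theta(X_i)-\ell(\theta)\Big|\le2\Delta\Big)\ge e^{-2b}/8. \tag{6}$$

**Step 3: Symmetrize.** Let $Z_i=(X_i^+,X_i^-)$ be i.i.d. with law $\mu=P\otimes P$, and let $a_\theta(x,y)=f_\theta(x)-f_\theta(y)$. A sign vector $\varepsilon$ selects the sample $(X_i^{\varepsilon_i})_i$. The log-likelihood of that sample is $\frac12\langle a_\theta(Z),\varepsilon\rangle$ plus a term that does not depend on $\varepsilon$.

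Let $E(Z)$ be the set of signs whose sample satisfies the event in (6). On $E(Z)$, each form $\langle a_\theta(Z),\varepsilon\rangle$ oscillates by at most $8\Delta$. The expected density of $E(Z)$ is at least $e^{-2b}/8\ge2e^{-5b}$. Hence

$$\mathcal G=\{z:\operatorname{density}E(z)\ge e^{-5b}\}$$

has probability at least $e^{-5b}$. For each $z\in\mathcal G$, Lemma 3.5 gives an exceptional set of size at most $CK^2b$ and a subspace of dimension at most $Cb/\log K$. They approximate every $a_\theta(z)$ to within $8K\Delta$.

**Step 4: Extend to all samples.** Define

$$h(z)=\min_{y,y'\in\mathcal G}\#\{i:z_i\notin\{y_i,y_i'\}\}.$$

Talagrand's inequality for control by two points (Talagrand, 1995, Theorem 3.1.1) states that $\mathbb E\,2^{h(Z)}\le\Pr(\mathcal G)^{-2}$. Thus $\mathbb Eh(Z)\le Cb$.

Given $z$, choose minimizers $y,y'$. Partition $[n]$ into a block on which $z=y$, a block on which $z=y'$, and $h(z)$ remaining indices. Let $F(z)$ consist of the remaining indices and the exceptional indices of $y$ and $y'$ within their blocks. Let $U(z)$ be the direct sum of the two subspaces, each restricted to its block.

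The hypotheses of Lemma 3.6 now hold with $s=CK^2b$, $k=Cb/\log K$ and $\delta=12K\Delta$. We obtain a set $B\subset\mathcal X^2$ with $n\mu(B)\le CK^2b$ and a space $V$ with $\dim V\le Cb/\log K$, such that

$$f_\theta(x)-f_\theta(y)=v_\theta(x,y)+e_\theta(x,y),\qquad v_\theta\in V,\quad\|e_\theta\|_{n,B}\le\delta':=CK\Delta. \tag{7}$$

**Step 5: Return from pairs to single observations.** Let

$$A=\big\{x:\ P\{y:(x,y)\in B\text{ or }(y,x)\in B\}>1/8\big\}.$$

Then $P(A)\le16\mu(B)$. If $P(A)>1/2$, then $n\le CK^2b$, and (1) holds by trimming all of $\mathcal X$.

Otherwise let $P'=P(\cdot\mid A^c)\le2P$. For functions $u$ on $A^c$, put

$$(\mathcal Nu)(x)=\int1_B(x,y)\,(u(x)-u(y))\,dP'(y).$$

On $A^c\times A^c$, the kernel $1_B$ has row and column integrals at most $1/4$. By the Schur test, $\mathcal N$ has norm at most $1/2$ on both $L^\infty(P')$ and $L^2(P')$.

Multiply (7) by $1_{B^c}$ and integrate in $y$. The left side becomes $(\mathrm{Id}-\mathcal N)(f_\theta-P'f_\theta)$. Hence, on $A^c$,

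$$f_\theta-P'f_\theta=(\mathrm{Id}-\mathcal N)^{-1}\!\int1_{B^c}v_\theta\,dP'(y)\ +\ (\mathrm{Id}-\mathcal N)^{-1}\!\int1_{B^c}e_\theta\,dP'(y).$$

The first term lies in a fixed linear image of $V$. The second has supremum at most $2\delta'$. By Jensen's inequality, $n$ times the integral of its square over $A^c$ is at most $8\delta'^2$. This proves (1). ∎

## 4 Constructive Framework: Pooling Sums and Records

### 4.1 Architecture

Let Assumption 2.4 hold. Fix $P\in\mathcal P$ and $k\ge1$. Since $W_n(n,n;P)=0$, we may take $k\le n$. Put

$$\delta=W_n(k,k;P)+1/(n\Lambda).$$

Trimming $\mathcal X_0^c$ shows that $\delta\le2\sqrt ne^\Lambda$.

Choose $A$ and $V$ in Definition 2.3 with error below $\delta$. Let $\bar\theta$ be a fixed representative of the cell of $\theta$. We can write

$$f_{\bar\theta}=g_\theta+r_\theta,\qquad r_\theta=0\text{ on }A,\qquad\|r_\theta\|_{n,A}\le\delta,$$

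where $g_\theta$ agrees on $A^c$ with an element of $\mathbb R+V$. Both $g_\theta$ and $r_\theta$ depend only on the cell of $\theta$.

**Lemma 4.1.** *For each integer $t\le n$ there is a mean-pooled embedding of dimension at most $k+t+2$, with $O(\Lambda)$ bits per coordinate, that has the following property. Whenever all observations lie in $\mathcal X_0$ and at most $t$ lie in $A$, it determines a function $G$ with*

$$\sup_\theta\Big|G(\theta)-\sum_ig_\theta(X_i)\Big|\le2/n .$$

*Proof.* **Sums.** The finitely many functions $g_\theta1_{\mathcal X_0\setminus A}$ span a space of dimension at most $k+1$. Among them, choose a basis with the largest absolute determinant. By Cramer's rule, each of the functions is a combination of this basis with coefficients in $[-1,1]$.

Use the basis functions, rounded to multiples of $n^{-3}$, as features. They are bounded by $e^{O(\Lambda)}$, and the total rounding error is at most $1/n$.

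**Records.** Choose a prime $q>e^\Lambda\ge n$ with $q=O(e^\Lambda)$. Label the cells of $\mathcal X_0$ by distinct elements $u(x)\in\mathbb F_q$. Use the integer features

$$1_{A\cap\mathcal X_0}(x)\,\big(1,\ u(x)\bmod q,\ \dots,\ u(x)^t\bmod q\big).$$

Their sums give the number of observations in $A$ and the first $t$ power sums of their labels in $\mathbb F_q$. Since $t<q$, Newton's identities recover the multiset of labels. This determines the contribution of these observations to within $1/n$. ∎

Take $t=\min\{n,\lceil C(k+\log n)\rceil\}$. By a Chernoff bound, the conditions of Lemma 4.1 fail under $P$ with probability at most $2/n$. Bernstein's inequality and a union bound over the cells of $\Theta$ give

$$\Pr\Big(\sup_\theta\Big|\sum_ir_\theta(X_i)-nPr_\theta\Big|>C\Lambda\delta\Big)\le1/n. \tag{8}$$

So the decoder

$$\tilde L_n(\theta)=G(\theta)+nPr_\theta \tag{9}$$

has distortion at most $C\Lambda\delta+C/n$, with probability at least $1-3/n$ under $P$. It remains to deal with the fact that $P$ is unknown.

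### 4.2 Proof of Part 2

The lower bound is Part 1 with $K=2$.

For the upper bound, build the scheme above with $k=\min\{b,n\}$ for every law in the net of Assumption 2.4. The encoder tries all of them. It sends the index and the summary of the one with the least distortion, which costs $O(\Lambda b)$ bits.

The law of the sample is within $1/n$ in total variation of the product law of some member of the net. The scheme of that member succeeds with probability at least $1-4/n$. ∎

### 4.3 Proof of Part 3

A mean-pooled encoder cannot select a scheme after seeing the data. Instead, the decoder will estimate the centering term in (9).

Use the construction with $P=P_{\theta_*}$ and $k=\min\{Cb,n\}$. By Part 1,

$$\delta\le C\Delta+1/(n\Lambda)\le C.$$

Take $t=\min\{n,\lceil C_\kappa b\rceil\}$. Since $P_{\theta_0}\le\kappa P$, the conditions of Lemma 4.1 fail under $P_{\theta_0}$ with probability at most $1/n$. For the same reason, (8) holds under $P_{\theta_0}$, with centering $nP_{\theta_0}r_\theta$ and constant $C_\kappa$.

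Let $h(\theta,\theta')=\sqrt n\,\|f_\theta-f_{\theta'}\|_{L^2(P)}$. Call $\vartheta\in\Theta$ *compatible* if, for all $\theta,\theta'$,

$$\big|G(\theta)-G(\theta')-nP_\vartheta(g_\theta-g_{\theta'})\big|\le C_\kappa\Lambda\,\big(1+h(\theta,\theta')\big).$$

The function $g_\theta-g_{\theta'}$ is bounded by $C_\kappa$, and $\sqrt n$ times its $L^2(P)$ norm is at most $h(\theta,\theta')+C$. By Bernstein's inequality and a union bound over pairs of cells, $\theta_0$ is compatible with probability at least $1-1/n$.

The decoder picks any compatible $\vartheta$ and returns $G(\theta)+nP_\vartheta r_\theta$. Suppose that $\theta_0$ is also compatible, and put $h=h(\vartheta,\theta_0)$. The two compatibility inequalities at the pair $(\vartheta,\theta_0)$ give

$$n\,|(P_\vartheta-P_{\theta_0})(g_\vartheta-g_{\theta_0})|\le C_\kappa\Lambda(1+h). \tag{10}$$

Because $dP_\theta/dP=e^{f_\theta}$ and $|f_\theta|\le\log\kappa$, we have for every $u\in L^2(P)$

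$$n(P_\vartheta-P_{\theta_0})(f_\vartheta-f_{\theta_0})\ge h^2/\kappa,\qquad n\,|(P_\vartheta-P_{\theta_0})u|\le\kappa h\sqrt n\,\|u\|_{L^2(P)}. \tag{11}$$

Apply the second bound to $u=(f_\vartheta-g_\vartheta)-(f_{\theta_0}-g_{\theta_0})$. Together with (10), this gives $h^2\le C_\kappa\Lambda(1+h)$, so $h\le C_\kappa\Lambda$.

Applying it to $u=r_\theta$ now bounds the centering error by $C_\kappa\Lambda\delta$. With (8) and Lemma 4.1, the distortion is at most $C_\kappa(\Lambda\delta+1/n)$. ∎

## 5 Related Work

### 5.1 Classical Sufficient Statistics

The exact characterization is due to Darmois (1935), Koopman (1936) and Pitman (1936), with extensions by Barankin and Maitra (1963). Akdemir (2025) introduced $\Delta_n$. The impossibility results in that paper concern zero distortion and mean-pooled embeddings. Theorem 3.1 allows positive distortion, a constant failure probability and any encoder.

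### 5.2 Approximate and Learned Summaries

Hayashi and Tan (2018) show that $\frac p2\log n$ is the optimal code length for approximate sufficiency in regular $p$-parameter models. Bansal, Poudel and Scott (2026) study the rate needed to preserve a posterior. Neither criterion requires the log-likelihood to be accurate far from its maximum.

Jiang, Wang and Yang (2026) relate mean-pooled neural estimators to the generalized method of moments. Wehenkel et al. (2026) discuss the exponential-family structure implicit in mean pooling. These works start from the pooling architecture, whereas Part 3 derives it from an arbitrary summary. The polynomial features in Theorem 6.3 are those of Huggins, Adams and Broderick (2017).

### 5.3 Small-Ball Probabilities

From (6) onward, Part 1 is an inverse theorem for a concentration function, in the tradition of Halász (1977), Tao and Vu (2009), Nguyen and Vu (2011), and Götze and Zaitsev (2016). That literature obtains arithmetic structure, which we do not. The continuous theorem of Nguyen and Vu treats polynomially small probabilities, with constants that depend on the ambient dimension. We need exponentially small probabilities, the supremum norm in infinite dimension, and a conclusion about the population. For Gaussian measures, Li and Linde (1999) connect small balls with finite-rank approximation.

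### 5.4 Sketching and Privacy

Munteanu et al. (2018) and Dexter, Drineas and Khanna (2024) prove worst-case space bounds for relative approximation of the logistic loss. Li, Lin and Woodruff (2023) use spherical harmonics for related sketching bounds. Theorem 6.3 concerns typical Gaussian designs and locates the threshold in dimension. Its attack follows the principle of Dinur and Nissim (2003) that errors well below $\sqrt n$ permit reconstruction.

### 5.5 Sources of the Techniques

Brascamp–Lieb bounds on characteristic functions appear in Ball (1989) and Rudelson and Vershynin (2015). Freezing coordinates follows Göös et al. (2016). Reweighting a fixed matrix to control leverage is due to Forster (2002) and Cohen et al. (2015). Lemma 3.6 does this on the population, for a subspace that changes with the sample. Recovering records from power sums is a standard device; see Eppstein and Goodrich (2011).

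## 6 Examples

Both examples use one lower bound for the trimmed width.

**Lemma 6.1.** *Let $\nu$ be a probability on $\Theta$ with $f\in L^2(\nu\otimes P)$, and let $\Phi:L^2(\nu)\to\mathbb R^N$ be a linear contraction. Suppose that $\Phi(f_\cdot(x))=\lambda(x)Y(x)$, where*

$$|Y|=1,\qquad P(YY^\top)=\mathrm{Id}/N,\qquad P(|\lambda|\ge\lambda_0)\ge3/4 .$$

*If $k+1\le N/4$, then $W_n(k,n/4;P)\ge\lambda_0\sqrt n/2$.*

*Proof.* Fix $A$ and $V$. For $\nu$-almost every $\theta$, the best $L^2(A^c)$ approximation of $f_\theta$ from $\mathbb R+V$ is $\sum_{j\le l}c_j(\theta)e_j$. Here the $e_j$ are orthonormal, $l\le k+1$ and $c_j\in L^2(\nu)$. Let $H$ be the span of the vectors $\Phi c_j$.

Since $P|\Pi_HY|^2\le l/N$, the $\nu$-average of the squared approximation error is at least

$$\int_{A^c}\lambda^2\operatorname{dist}(Y,H)^2\,dP\ge\lambda_0^2\Big(\frac12-\frac lN\Big)\ge\frac{\lambda_0^2}4.\qquad∎$$

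### 6.1 The Cauchy Family

Index the Cauchy law with location $\mu$ and scale $\sigma$ by $a=(\zeta-i)/(\zeta+i)$, where $\zeta=\mu+i\sigma$. Let $\Theta=\{|a|\le r\}$ with $0<r<1$.

**Proposition 6.2.** *Fix $\gamma\ge2$. The least dimension of a $\gamma$-stable embedding with $\Delta_n=o_p(1)$ throughout this model is of order $\log n$. The lower bound holds for all encoders, even if only $\Delta_n=O_p(1)$ is required.*

*Proof.* Under the standard Cauchy law $P$, the variable $w=(x-i)/(x+i)$ is uniform on the unit circle. The likelihood ratio is the Poisson kernel (McCullagh, 1996), so

$$f_a(x)=\log(1-|a|^2)+2\sum_{j\ge1}\operatorname{Re}(\bar a^jw^j)/j .$$

Pooling $w^j$ for $j\le C_r\log n$ and truncating the series gives a stable embedding with $\Delta_n\le1/n$.

For the lower bound, let $\nu$ be uniform on the circle $a=re^{i\phi}$, and put

$$\Phi h=\frac{r^J}J\Big(\frac j{r^j}\int h\,e^{ij\phi}\,d\nu\Big)_{j\le J}\in\mathbb C^J=\mathbb R^{2J}.$$

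Lemma 6.1 applies with $Y=(w^j)_{j\le J}/\sqrt J$ and $\lambda=r^J/\sqrt J$. Taking $J=2\lceil k+1\rceil$ gives $W_n(k,n/4;P)\ge\sqrt n\,e^{-C_r(k+1)}$.

Suppose that $m\le\log n$ and that $\Pr(\Delta_n\le\Delta)\ge1/2$ for a constant $\Delta$. Use Remark 2.2, and apply (1) with $K=n^{1/4}$. For large $n$ we have $CK^2b\le n/4$, so

$$\sqrt n\,e^{-C_{r,\gamma}(m+1)}\le Cn^{1/4}(\Delta+2).$$

Hence $m\ge c_{r,\gamma}\log n$. ∎

### 6.2 Application: Logistic Regression Without Data Sharing

A main motivation for likelihood-preserving embeddings is to let hospitals share a likelihood without exposing patients. For logistic regression, this stops being possible at a small number of covariates.

Let $x\sim N(0,\mathrm{Id}_d)$ and $\Pr(y=1\mid x)=(1+e^{-\theta^\top x})^{-1}$. Let $\Theta=\{|\theta|\le R\}$ with $R>0$ fixed, and let the true parameter be arbitrary.

**Theorem 6.3 (Compression Threshold).** *Suppose that $d\log\log n/\log n\to\alpha\in(0,\infty]$. Fix $\epsilon>0$.*

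**Part 1 (Upper bound).** *If $\alpha<\infty$, a mean-pooled embedding with at most $n^{\alpha/2+o(1)}$ coordinates and bits has $\Pr(\Delta_n\le1/n)\to1$.*

**Part 2 (Lower bound).** *Every summary with $\Pr(\Delta_n\le n^{1/2-\epsilon})\ge1/2$ satisfies, for large $n$,*

$$I(X_{1:n};S)\ge\begin{cases}n^{\alpha/2-o(1)},&\alpha\le2,\\ cn,&\alpha>2.\end{cases}$$

**Part 3 (Membership inference).** *Let $\alpha>2$, and suppose that $\Pr(\Delta_n\le n^{1/2-\epsilon})\to1$. Draw $n$ pairs of independent records, and form the sample by choosing one record from each pair with a fair coin. From the pairs and the surrogate, one can recover all but $o_p(n)$ of the choices.*

*Proof.* Take $\theta_*=0$. Then

$$f_\theta(x,y)=(y-\tfrac12)\theta^\top x-\psi(\theta^\top x),\qquad\psi(t)=\log\cosh(t/2).$$

**Proof of Part 1.** Since $d=o(\log n)$, all observations satisfy $|x_i|\le C\sqrt{\log n}$ with probability tending to one. Put $M=CR\sqrt{\log n}$.

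The function $\psi$ is analytic and $O(1+|t|)$ on the strip $|\operatorname{Im}t|\le1$. By Bernstein's theorem on Chebyshev approximation, a polynomial of degree $J=O(M\log n)$ approximates it to within $n^{-3}$ on $[-M,M]$.

Pool $(y-\frac12)x$ and all monomials in $x$ of degree at most $J$, setting the features to zero outside the ball. Since $J/d=(\log n)^{1/2+o(1)}$, the number of features is

$$d+\binom{J+d}d\le d+\big(e(J+d)/d\big)^d=n^{\alpha/2+o(1)}.$$

The features and their coefficients are at most $\exp((\log n)^{O(1)})$ in size. So $(\log n)^{O(1)}$ bits per feature suffice.

**Proof of Part 2.** Let $j$ be an even integer nearest to $(\log n)^{3/2}/\log\log n$. Let $H_1,\dots,H_N$ be an orthonormal basis of the spherical harmonics of degree $j$ on $S^{d-1}$. For $3\le d'\le d$,

$$N\ge\binom{j+d'-2}{d'-2}\ge(j/d')^{d'-2}.$$

Thus $N\ge n^{\alpha'/2-o(1)}$ for every finite $\alpha'\le\alpha$.

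Let $\nu$ be uniform on $\{|\theta|=R\}$, and let $\Phi$ return the coefficients against this basis. It annihilates constant and linear functions. Let $\sigma$ be the law of one coordinate of a uniform point on $S^{d-1}$, and let $\phi_l$ be its orthonormal polynomials. The Funk–Hecke and addition formulas (Atkinson and Han, 2012) give $\Phi f=\lambda Y$, with $|Y|=1$ and

$$Y=N^{-1/2}\big(H_l(x/|x|)\big)_{l\le N},\qquad\lambda=-\int\psi(\rho t)\phi_j(t)\,d\sigma(t),\qquad\rho=R|x| .$$

We claim that for $d\ge4$ and $\sqrt d/4\le|x|\le3\sqrt d$,

$$|\lambda|\ge\lambda_0:=\exp\big(-C_R(\sqrt j+j/\sqrt d)\big)=n^{-o(1)}. \tag{12}$$

This range of $|x|$ has probability tending to one.

To prove (12), start from the product formula for $\cosh$, which gives

$$\psi(t)=\sum_{l\ge1}\int_{(2l-1)\pi}^\infty\frac2s\,\frac{t^2}{t^2+s^2}\,ds .$$

The even polynomial $\phi_j(t)-\phi_j(is/\rho)$ is divisible by $\rho^2t^2+s^2$, and the quotient has degree below $j$. By orthogonality,

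$$-\int\frac{\rho^2t^2\,\phi_j(t)}{\rho^2t^2+s^2}\,d\sigma=\frac{s^2}{\phi_j(is/\rho)}\int\frac{\phi_j(t)^2}{\rho^2t^2+s^2}\,d\sigma. \tag{13}$$

The Gegenbauer recurrence is $t\phi_l=a_{l+1}\phi_{l+1}+a_l\phi_{l-1}$, with $a_0=0$ and

$$a_l^2=\frac{l(l+d-3)}{(2l+d-2)(2l+d-4)}\asymp\frac l{l+d}\qquad(l\ge1).$$

For $d\ge4$, the $a_l$ are nondecreasing. For $\eta>0$, write $\phi_l(i\eta)=i^lq_l$. Then $a_{l+1}q_{l+1}=\eta q_l+a_lq_{l-1}$, so

$$0<q_j\le\prod_{l=1}^j(1+\eta/a_l)\le\exp\big(C\eta(j+\sqrt{jd})\big).$$

In particular, (13) has the same sign for all $s>0$. To bound $|\lambda|$ from below, we may therefore keep only $s\in[\pi,\pi+1]$.

On that interval, $\eta=s/\rho\le C_R/\sqrt d$. The probability measure $\phi_j^2\,d\sigma$ has second moment $a_j^2+a_{j+1}^2\le Cj/d$. By Jensen's inequality, the last integral in (13) is at least $c_R/j$. This proves (12).

Lemma 6.1 now gives $W_n(k,n/4;P)\ge n^{1/2-o(1)}$ whenever $k+1\le N/4$. By Theorem 3.1, distortion $n^{1/2-\epsilon}$ forces $I(X_{1:n};S)\ge c\min\{n,N\}$.

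**Proof of Part 3.** Here $N/n\to\infty$. Let $\varepsilon\in\{\pm1\}^n$ be the hidden choices. Let $\mathbf M$ be the matrix with columns

$$u_i=\tfrac12\big((\lambda Y)(x_i^+)-(\lambda Y)(x_i^-)\big).$$

Then $\Phi L_n$ equals $\mathbf M\varepsilon$ plus a vector determined by the pairs.

The directions $u_i/|u_i|$ are i.i.d. Their law is invariant under the irreducible action of $O(d)$ on harmonics of degree $j$, so their second-moment matrix is $\mathrm{Id}/N$. Their Gram matrix $\Gamma$ therefore satisfies

$$\mathbb E\|\Gamma-\mathrm{Id}\|_{\mathrm{HS}}^2\le n^2/N=o(n).$$

Hence all but $o_p(n)$ eigenvalues of $\Gamma$ are at least $1/4$.

Also, $\Pr(|\langle Y(x_i^+),Y(x_i^-)\rangle|>1/2)\le4/N$. With (12), this shows that $|u_i|\ge\lambda_0/2$ for all but $o_p(n)$ indices. It follows that $|\mathbf Mz|\ge\lambda_0|z|/4$ on a subspace of codimension $o_p(n)$. Let $\Pi$ project onto the right singular vectors of $\mathbf M$ with singular value at least $\lambda_0/4$. Its rank is $n-o_p(n)$.

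The attacker chooses any $\varepsilon'$ whose selected sample has distortion at most $n^{1/2-\epsilon}$ from the surrogate, and outputs $\operatorname{sign}(\Pi\varepsilon')$. With probability tending to one, $\varepsilon$ itself is such a vector. In that case $|\mathbf M(\varepsilon-\varepsilon')|\le2n^{1/2-\epsilon}$, so

$$|\Pi(\varepsilon-\varepsilon')|\le8n^{1/2-\epsilon}/\lambda_0=o(\sqrt n).$$

Since $\varepsilon$ is independent of the pairs, the conditional mean of $|\varepsilon-\Pi\varepsilon|^2$ is $n-\operatorname{rank}\Pi=o_p(n)$. Thus $|\Pi\varepsilon'-\varepsilon|^2=o_p(n)$. Each wrong sign contributes at least $1$ to this quantity. ∎

## 7 Discussion and Limitations

### 7.1 Limitations

**The resolution factor.** Part 1 of Theorem 3.1 has universal constants, but the constructions lose a factor $\Lambda$ in size and in distortion. This factor is logarithmic for a fixed parametric model and grows with its dimension.

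**Computation.** The set $A$ and the space $V$ are shown to exist. We give no efficient method for finding them or for decoding.

**The parameter set.** Distortion is measured on all of $\Theta$. First-order inference needs only a shrinking neighbourhood of the true parameter, where the width can be much smaller. Theorem 3.1 applies to any deterministic compact neighbourhood, but the thresholds in Section 6 are for fixed parameter sets.

**Side information.** The attacker in Theorem 6.3 knows the candidate records. We do not claim reconstruction without them.

### 7.2 Open Problems

1. Can the optimal distortion be characterized up to universal constants in the supremum norm?
2. When likelihood ratios are unbounded, how large can the advantage of an adaptive encoder over mean pooling be?

## 8 Conclusion

A short summary can reproduce a likelihood only if the model is close to an exponential family outside a rare set. Sums handle the exponential-family part, and the observations in the rare set are listed. Up to the resolution factor, this scheme is as good as any other, so the optimal rate can be computed from a width of the log-density class. For logistic regression with Gaussian covariates, that computation shows that compression to a sublinear number of bits ends at $2\log n/\log\log n$ covariates.

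## References

- Akdemir, D. (2025). Likelihood-preserving embeddings for statistical inference. arXiv:2512.22638.
- Atkinson, K. and Han, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere.* Springer.
- Ball, K. (1989). Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376.
- Bansal, V., Poudel, P. S. and Scott, J. G. (2026). Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703.
- Barankin, E. W. and Maitra, A. P. (1963). Generalization of the Fisher–Darmois–Koopman–Pitman theorem on sufficient statistics. *Sankhyā A* 25.
- Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS.*
- Darmois, G. (1935). Sur les lois de probabilité à estimation exhaustive. *C. R. Acad. Sci. Paris* 200.
- Dexter, G., Drineas, P. and Khanna, R. (2024). The space complexity of approximating logistic loss. arXiv:2412.02639.
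- Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. *PODS.*
- Eppstein, D. and Goodrich, M. T. (2011). Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters. *IEEE Trans. Knowl. Data Eng.* 23.
- Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.
- Göös, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM J. Comput.* 45.
- Götze, F. and Zaitsev, A. Yu. (2016). New applications of Arak's inequalities to the Littlewood–Offord problem. arXiv:1611.00831.
- Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8.
- Hayashi, M. and Tan, V. Y. F. (2018). Minimum rates of approximate sufficient statistics. *IEEE Trans. Inform. Theory* 64.
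- Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS.*
- Jiang, H., Wang, Y. and Yang, Y. (2026). Neural estimation with Deep Sets: sample-size transfer and statistical efficiency. arXiv:2612.21119.
- Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.* 39.
- Li, W. V. and Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* 27.
- Li, Y., Lin, H. and Woodruff, D. P. (2023). The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA.*
- McCullagh, P. (1996). Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* 24.
- Munteanu, A., Schwiegelshohn, C., Sohler, C. and Woodruff, D. P. (2018). On coresets for logistic regression. *NeurIPS.*
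- Nguyen, H. and Vu, V. (2011). Optimal inverse Littlewood–Offord theorems. *Adv. Math.* 226.
- Pitman, E. J. G. (1936). Sufficient statistics and intrinsic accuracy. *Proc. Cambridge Philos. Soc.* 32.
- Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*
- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- Tao, T. and Vu, V. (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169.
- Wehenkel, A., Kagan, M., Heinrich, L. and Pollard, C. (2026). It just takes two: scaling amortized inference to large sets. arXiv:2605.07972.
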